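\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{Cones with very few extreme rays and Carath\'eodory number two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Louren\c{c}o bounded the Carath\'eodory number of a pointed closed convex cone by $\kappa(\K)\le \ell_\K-1$, where $\ell_\K$ is the length of a longest chain of faces. They also showed that both sides equal $\dim\K$ when $\K$ has countably many extreme rays. We show that countability cannot be relaxed to the vanishing of any prescribed Hausdorff measure, and that the failure is as large as possible. For every $d\ge3$ and every gauge function $h$, we construct a cone of dimension $d$ with $\kappa(\K)=2$ and $\ell_\K-1=d$, whose extreme rays form a Cantor set of $h$-measure zero. In particular, this set may have Hausdorff dimension zero. Two lower bounds complement the construction. In a cone of dimension $d\ge3$ with $\kappa(\K)=2$, the extreme rays have packing dimension at least $d/2-1$. If they also lie on the boundary of a second order cone, their Hausdorff dimension is at least $1/3$.
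\end{abstract}

\section{Introduction}
Every element of a pointed closed convex cone $\K\subseteq\R^d$ is a sum of elements of extreme rays. The \emph{Carath\'eodory number} $\kappa(\K)$ is the least number of summands that is always enough. Writing $\ell_\K$ for the largest number of members of a chain of nonempty faces, Ito and Louren\c{c}o \cite[Theorem~4]{IL} proved that
\begin{equation}\label{eq:IL}
\kappa(\K)\le \ell_\K-1\le\dim\K .
\end{equation}
The first inequality is an equality for symmetric cones \cite{IL}, and the homogeneous cones for which it is an equality are now known, see \cite{Chua,GIL}. For the copositive and completely positive cones, Nishijima \cite{Nis} showed that the second inequality is an equality.

Two further results in \cite{IL} relate \eqref{eq:IL} to the size of the set
$$
\E(\K)=\{x \mid \|x\|=1,\ x \text{ belongs to an extreme ray of }\K\}.
$$
If $\E(\K)$ is countable, then the three quantities in \eqref{eq:IL} coincide \cite[Theorem~7]{IL}. On the other hand, a suitable intersection of the second order cone in $\R^d$ with half-spaces has $\kappa(\K)=2$ and $\ell_\K-1=d$ \cite[Example~8]{IL}. In that example $\E(\K)$ has dimension $d-2$, which is the largest possible value. This leaves the whole range in between, and the purpose of this article is to find out how far the hypothesis of countability can be weakened.

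Since a sum of two elements of extreme rays depends only on two points of $\E(\K)$ and two scalars, one might expect that $\kappa(\K)=2$ forces $\E(\K)$ to have dimension about $d/2$. The cone over a product of $m$ discs is of this kind: it has $d=2m+1$ and $\kappa(\K)=2$, and $\E(\K)$ is a torus of dimension $m$. For the Hausdorff dimension, the expectation turns out to be wrong.

Our results are as follows. In Section~\ref{sec:main} we show that, for every $d\ge3$ and every gauge function $h$, there is a cone of dimension $d$ such that $\E(\K)$ is a Cantor set and
\begin{equation}\label{eq:main}
\Hm^h(\E(\K))=0,\qquad \kappa(\K)=2,\qquad \ell_\K-1=d .
\end{equation}
Here $\Hm^h$ is the Hausdorff measure associated with $h$. The set $\E(\K)$ is countable precisely when it is null for \emph{all} gauges. Therefore, on the scale of Hausdorff measures, the hypothesis in \cite{IL} is optimal, and no single gauge gives even the lower bound $\kappa(\K)\ge3$. We also show that the bases of cones satisfying \eqref{eq:main} are dense among the convex bodies.

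The difficulty is that $\kappa(\K)$ is a maximum over all points, including those on the boundary. Removing extreme rays creates flat faces, every point of which must again be a sum of two extreme elements \emph{of that face}. Repairing one face creates further faces, and most of our work goes into making this process terminate.

In Section~\ref{sec:lower} we identify two situations in which a lower bound does hold. A routine dimension count gives
$$
\dim\K\le\kappa(\K)\,(1+\dim_P\E(\K)),
$$
where $\dim_P$ is the packing dimension. We then prove that if $\dim\K\ge3$, $\kappa(\K)=2$ and the extreme rays lie on the boundary of the second order cone, as they do in the example of \cite{IL}, then $\E(\K)$ has positive $1/3$-dimensional Hausdorff measure. Section~\ref{sec:conc} has some comments and questions.

Convex sets whose extreme points have fractal dimension were constructed by Roshchina, Sang and Yost \cite{RSY} in a study of facial dimensions. Conditions that lower the Carath\'eodory number of a compact set go back to Fenchel and are of a connectedness type, see B\'ar\'any and Karasev \cite{BK}. One idea that we use is classical: two sets of Hausdorff dimension zero can have an interval in their sum, provided that they are thin at alternating scales, see \cite[Chapter~7]{Fal}. We know of no earlier example in which $\E(\K)$ has Hausdorff dimension zero and $\kappa(\K)<\dim\K$.

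\section{Preliminaries}\label{sec:prel}
For a closed convex set $C$, we write $\ri C$, $\bd C$, $\aff C$ and $\ext C$ for its relative interior, relative boundary, affine hull and set of extreme points. The minimal face of $C$ containing $x$ is $\F(x,C)$. A \emph{convex body} is a compact convex set with nonempty interior.

For compact $C$, let $\kappa(C)$ be the least $k$ such that each point of $C$ is a convex combination of at most $k$ extreme points, and let $\ell_C$ be the length of a longest chain of nonempty faces. The cone $\K$ generated by $\{1\}\times C$ is closed and pointed, and
\begin{equation}\label{eq:base}
\kappa(\K)=\kappa(C),\qquad \ell_\K=\ell_C+1,
\end{equation}
see \cite[Section~3]{IL}. The map $x\mapsto(1,x)/\|(1,x)\|$ is a bijection from $\ext C$ onto $\E(\K)$. It does not increase distances and its inverse is Lipschitz.

A \emph{gauge} is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We have $\Hm^h(Z)=0$ if and only if $Z$ has countable covers $\{Z_i\}$ with $\sum_i h(\diam Z_i)$ arbitrarily small. For $h(t)=t^s$ we write $\Hm^s$. If $h(t)=1/\log(1/t)$ near zero, then $\Hm^h(Z)=0$ implies that the Hausdorff dimension $\dim_HZ$ is zero. We refer to \cite{Mat} for these notions.

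For sets $A,B$, let $[A,B]$ be the union of the segments $[a,b]$ with $a\in A$ and $b\in B$. We allow $a=b$.

\begin{definition}
Let $Q$ be a polyhedron, $U$ an open set and $S$ a closed set. We say that $U$ \emph{spans} a point $x$ in $Q$ if $x\in[Q\cap U,Q\cap U]$, and that $U$ \emph{spans $Q$} if this holds for all $x\in Q$. If $Q$ is a polytope, we say that $U$ \emph{spans $Q$ modulo $S$} if
$$
Q=[A,\,A\cup(S\cap Q)]\quad\text{for some compact set } A\subseteq Q\cap U .
$$
\end{definition}

The empty polytope satisfies these conditions trivially. If $U$ spans $Q$, then it spans every face of $Q$.

\begin{lemma}\label{lem:basic}
Let $Q$ be a polyhedron, $x\in Q$ and $U$ an open set.
\begin{enumerate}[$(i)$]
\item If $a\in\ri\F(x,Q)$ and $M>0$, then $a+\mu(x'-x)\in Q$ for all $\mu\in[0,M]$ and all $x'\in Q$ close enough to $x$.
\item If $U$ spans $x$ in $Q$, then $x\in[a,b]$ for some $a,b\in U\cap\ri\F(x,Q)$.
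\item The points spanned by $U$ form a relatively open subset of $Q$. Every compact set of such points is contained in $[A,A]$ for some compact $A\subseteq Q\cap U$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Describe $Q$ by finitely many affine inequalities $f\ge0$. The same inequalities are active at $a$ and at $x$. For the active ones, $f(a+\mu(x'-x))=\mu f(x')\ge0$. The others hold by continuity.

$(ii)$ If $x\in U$, take $a=b=x$. Otherwise $x$ lies strictly between two points of $Q\cap U$. These belong to $\F(x,Q)$, and it suffices to move them slightly towards $x$.

$(iii)$ Take $a,b$ as in $(ii)$. By $(i)$, the points $a+x'-x$ and $b+x'-x$ belong to $Q\cap U$ for all $x'$ in a compact neighborhood of $x$ in $Q$. Both assertions follow.
\end{proof}

In particular, a set that spans a polytope $Q$ also spans it modulo any $S$. The converse holds when $S\cap Q=\emptyset$.

We fix a gauge $h$. If $H$ is an open half-space, we call $P\cap H$ a \emph{cap} of the polytope $P$. The union of a finite family $\V$ of open half-spaces is denoted by $|\V|$.

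\begin{definition}
An \emph{$\eps$-trimming} of a polytope $P$ along a compact set $\Sigma\subseteq P$ is a pair $(P',\V)$, where $P'\subseteq P$ is a polytope and $\V$ is a finite family of open half-spaces, such that $P\setminus P'$ and $P'\cap|\V|$ lie in the open $\eps$-neighborhood of $\Sigma$ and
$$
\sum_{H\in\V}h(\diam(P'\cap H))<\eps .
$$
\end{definition}

Trimmings can be composed. An $\eps$-trimming followed by an $\eps'$-trimming, both along subsets of $\Sigma$, gives an $(\eps+\eps')$-trimming along $\Sigma$, in which we keep the half-spaces of both. We also note that each vertex of a polytope lies in caps of arbitrarily small diameter.

\section{Main result and discussion}\label{sec:main}
We state the result for convex bodies and return to cones at the end of the section.

\begin{theorem}\label{theo:main}
Let $n\ge2$, let $h$ be a gauge, let $P\subseteq\R^n$ be a polytope of dimension $n$ and let $\eps>0$. There is a convex body $C\subseteq P$, containing all points of $P$ at distance at least $\eps$ from $\bd P$, such that $\ext C$ is a Cantor set and
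$$
\Hm^h(\ext C)=0,\qquad\kappa(C)=2,\qquad\ell_C=n+1 .
$$
\end{theorem}

The body $C$ will be the intersection of a decreasing sequence of polytopes, each of which is spanned by a family of small caps. To modify a polytope near a face $G$, we first solve a model problem in $G\times\R$ and then insert a very flat copy of the solution next to $G$. Solving the model problem requires modifications of the same kind, but only near faces of smaller dimension. This is what allows an induction.

\subsection{Cutting near a face}
Let $G$ be a nonempty polytope and $U$ an open set. A \emph{profile} over $(G,U)$ consists of a function $u$ on $\aff G$, which is a maximum of finitely many affine functions, together with affine functions $v_1,\dots,v_m$ on $\aff G$. We require that $u\ge0$ on $G$, that the sets
$$
D_j=\{w\in G\mid u(w)<v_j(w)\}
$$
be nonempty, and that the polyhedron $\widehat G=\{(w,s)\mid w\in G,\ s\ge u(w)\}$ be spanned by
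$$
\widehat U=\{(w,s)\in\aff G\times\R\mid w\in U\text{ or }s<v_j(w)\text{ for some }j\}.
$$
The \emph{weight} of the profile is $\sum_jh(\diam D_j)$.

Now let $P$ be a polytope and let $\phi$ be a nonconstant affine function with $\phi\ge0$ on $P$ and $G=\{z\in P\mid\phi(z)=0\}$. Let $\pi$ be the orthogonal projection onto $\aff G$. Given a profile and $\eta>0$, we put
$$
L_\eta=\{z\mid\phi(z)\ge\eta\,u(\pi z)\},
$$
and we let $\V_\eta$ be the family of half-spaces $\{z\mid\phi(z)<\eta\,v_j(\pi z)\}$. Note that a compact subset of $P\setminus G$ is contained in $L_\eta$ for all small $\eta$. We use this notation in the next two lemmas.

\begin{lemma}\label{lem:transfer}
Consider a profile over $(G,U)$. The following assertions hold.
\begin{enumerate}[$(i)$]
\item If its weight is less than $\eps$, then $(P\cap L_\eta,\V_\eta)$ is an $\eps$-trimming of $P$ along $G$ for all small $\eta$.
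\item Let $Q$ be a polytope with $G\subseteq Q\subseteq P$, let $U'\supseteq U$ be open, and let $X$ be a compact set of points spanned by $U'$ in $Q$. For all small $\eta$, every point of $X\cap L_\eta$ is spanned by $U'\cup|\V_\eta|$ in $Q\cap L_\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ We have $\phi=O(\eta)$ on $P\setminus L_\eta$ and on $P\cap|\V_\eta|$, so these sets approach $G$. On the $j$th cap of $P\cap L_\eta$ we have $u(\pi z)<v_j(\pi z)$. As $\eta\to0$, the limit points of this cap therefore lie in $\{w\in G\mid u(w)\le v_j(w)\}$. This set is the closure of $D_j$, because $u-v_j$ is convex and $D_j\ne\emptyset$. The assertion follows from the continuity of $h$.

$(ii)$ Suppose not. Then there are $\eta_k\to0$ and points $z_k\in X\cap L_{\eta_k}$ for which the conclusion fails. We may assume that
$$
z_k\to z\in X,\qquad s_k:=\phi(z_k)/\eta_k\to s\in[0,\infty].
$$

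Suppose first that $s=\infty$. Write $z\in[a,b]$ with $a,b\in U'\cap\ri\F(z,Q)$ and let $a_k=a+z_k-z$, $b_k=b+z_k-z$. By Lemma~\ref{lem:basic}, these points are in $Q\cap U'$ for large $k$. If $z\in G$, then $a\in G$ and $\phi(a_k)=\phi(z_k)$. If $z\notin G$, then $\phi(a)>0$. In both cases $\phi(a_k)/\eta_k\to\infty$, so $a_k\in L_{\eta_k}$ for large $k$. The same holds for $b_k$. Since $z_k\in[a_k,b_k]$, we have a contradiction.

Now suppose that $s<\infty$. Then $z\in G$ and $(z,s)\in\widehat G$, so
$$
(z,s)=\lambda(a,\alpha)+(1-\lambda)(b,\beta),\qquad (a,\alpha),(b,\beta)\in\widehat U\cap\ri\F((z,s),\widehat G),
$$
for some $\lambda\in[0,1]$. An affine inequality that is valid on $\widehat G$ is active either at all three of these points or at none of them. Hence $a,b\in\ri\F(z,Q)$, and $s=0$ implies $\alpha=\beta=0$. Let $(\mu,\nu)=(\alpha/s,\beta/s)$ if $s>0$ and $(\mu,\nu)=(1,1)$ if $s=0$. Define
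$$
a_k=a+\mu(z_k-z),\qquad b_k=b+\nu(z_k-z).
$$
As $\lambda\mu+(1-\lambda)\nu=1$, we have $z_k=\lambda a_k+(1-\lambda)b_k$. By item $(i)$ of Lemma~\ref{lem:basic}, $a_k\in Q$ for large $k$. Moreover, since $\alpha=\mu s$,
$$
(\pi a_k,\ \phi(a_k)/\eta_k)=(a,\alpha)+\mu\big((\pi z_k,s_k)-(z,s)\big).
$$
The same item, applied to the epigraph of $u$ over $\aff G$, now gives $a_k\in L_{\eta_k}$ for large $k$. The displayed points converge to $(a,\alpha)\in\widehat U$ and $a_k\to a$, so $a_k\in U'\cup|\V_{\eta_k}|$ for large $k$. The same holds for $b_k$, which is again a contradiction.
\end{proof}

If $Q$ is spanned only modulo some set, then the cut may destroy segments that end on $G$. The next lemma shows that finitely many caps, however small, can take the place of $G$. The error is absorbed at the other end of the segment.

\begin{lemma}\label{lem:targets}
Let $Q$ be a polytope with $G\subseteq Q\subseteq P$ and let $S$ be closed. Suppose that $U'$ spans $G$, and spans $Q$ modulo $S$. Then there is a finite set $Y\subseteq G$ with the following property. For every profile over $(G,U)$ with $U\subseteq U'$ and $Y\subseteq\bigcup_jD_j$, and for all small $\eta$, the set $U'\cup|\V_\eta|$ spans $Q\cap L_\eta$ modulo $S$.
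\end{lemma}
\begin{proof}
Let $Q=[A,A\cup(S\cap Q)]$ with $A\subseteq Q\cap U'$ compact. For each point $x$ of the compact set $[A,G]$ we choose a compact neighborhood $N_x$ in $Q$, as follows.

If $U'$ spans $x$ in $Q$, we let $N_x$ consist of spanned points. Otherwise $x\notin A\cup G$, so $x=\lambda a+(1-\lambda)p$ with $a\in Q\cap U'$, $p\in G$ and $0<\lambda<1$. Moving $a$ towards $x$, we may assume that $a\in\ri\F(x,Q)$. As $a\notin G$, Lemma~\ref{lem:basic} allows us to choose $N_x$ so that
\begin{equation}\label{eq:absorb}
\{a+\mu(x'-x)\mid x'\in N_x,\ 0\le\mu\le2/\lambda\}\subseteq(Q\cap U')\setminus G .
\end{equation}
Select finitely many $N_x$ whose interiors relative to $Q$ cover $[A,G]$. Let $N$ be the union of these sets and $W$ the union of their interiors. Let $Y$ consist of the points $p$ that belong to the selected sets of the second kind.

Fix a profile as in the statement. We claim that, for small $\eta$, all points of $N\cap L_\eta$ are spanned by $U'\cup|\V_\eta|$ in $Q\cap L_\eta$. For the sets of the first kind this is Lemma~\ref{lem:transfer}. For a set of the second kind, choose $j$ and $s$ with $u(p)<s<v_j(p)$, and let $p_\eta$ be the point of $[p,x]$ with $\phi(p_\eta)=\eta s$. Since $p_\eta\to p$, we have $p_\eta\in L_\eta\cap|\V_\eta|$ for small $\eta$. Also $x=\lambda_\eta a+(1-\lambda_\eta)p_\eta$ with $\lambda_\eta\to\lambda$. Every $x'\in N_x$ satisfies
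$$
x'=\lambda_\eta\big(a+(x'-x)/\lambda_\eta\big)+(1-\lambda_\eta)p_\eta ,
$$
and the compact set in \eqref{eq:absorb} lies in $L_\eta$ for small $\eta$. This proves the claim.

It remains to consider $Q\setminus W$. The triples $(z,a,b)$ with $z\in Q\setminus W$, $a\in A$, $b\in A\cup(S\cap Q)$ and $z\in[a,b]$ form a compact set. In each of them $z\notin[A,G]$, so neither $z$ nor $b$ is in $G$. For a fixed small $\theta>0$, the points $a'=a+\theta(z-a)$ form a compact subset $A'$ of $(Q\cap U')\setminus G$, and $z\in[a',b]$. For small $\eta$, all the points $a'$ and $b$ belong to $L_\eta$. The required compact set is then the union of $A'$, of $A\cap L_\eta$, and of a set given by item $(iii)$ of Lemma~\ref{lem:basic} for $N\cap L_\eta$.
\end{proof}

\subsection{Existence of profiles}
We will prove the following statement by induction on $q$. It is vacuous for $q=-1$.
\begin{quote}
$(\mathrm P_q)$\quad Let $G$ be a nonempty polytope of dimension at most $q$ that is spanned by $U$, let $Y\subseteq G$ be finite and let $\eps>0$. Then there is a profile over $(G,U)$ of weight less than $\eps$ such that $u>0$ on $G$ and $Y\subseteq\bigcup_jD_j$.
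\end{quote}
The first step is to remove a whole union of faces. It is important that one trimming serve several polytopes $Q_i$ at once.

\begin{lemma}\label{lem:remove}
Assume $(\mathrm P_q)$. Let $\Sigma$ be a nonempty union of proper faces of a polytope $P$, each of dimension at most $q$. Let $Q_1,\dots,Q_m\subseteq P$ be polytopes such that each $Q_i\cap\Sigma$ is a union of faces of $P$, and suppose that $U_i$ spans $Q_i$ modulo $\Sigma$. For every $\eps>0$, there is an $\eps$-trimming $(P',\V)$ of $P$ along $\Sigma$ such that $U_i\cup|\V|$ spans $Q_i\cap P'$ for all $i$.
\end{lemma}
\begin{proof}
List the nonempty faces of $P$ contained in $\Sigma$ as $G_1,\dots,G_r$, in order of nondecreasing dimension, and let $\delta=\eps/(r+1)$. Consider the following triples $(Q,U,S)$:
$$
(Q_i,U_i,\Sigma),\quad i=1,\dots,m,\qquad\qquad(G_t,\emptyset,\bd G_t),\quad t=1,\dots,r .
$$
We construct pairs $(P_t,\V_t)$, $t=0,\dots,r$, by composing $\delta$-trimmings along subsets of $\Sigma$, so that
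\begin{enumerate}[$(a)$]
\item $P_t$ is disjoint from $G_1,\dots,G_t$;
\item for every triple, $U\cup|\V_t|$ spans $Q\cap P_t$ modulo $S$.
\end{enumerate}
Let $P_0=P$ and let $\V_0$ provide a sufficiently small cap at each vertex of $P$ in $\Sigma$. Then $(b)$ holds, because $G_t=[\{v\},\{v\}\cup\bd G_t]$ for any vertex $v$ of $G_t$.

Let $t\ge1$ and $G=G_t\cap P_{t-1}$. If $G$ is empty we change nothing. Otherwise, let $\phi$ be an affine function that is nonnegative on $P$ and vanishes there exactly on $G_t$. By $(a)$, $P_{t-1}$ is disjoint from $\bd G_t$. Hence $|\V_{t-1}|$ spans $G$, by $(b)$.

In every triple, $Q\cap\Sigma$ is a union of faces of $P$, so either $G_t\subseteq Q$ or $Q\cap G_t\subseteq\bd G_t$. In the latter case $Q\cap P_{t-1}$ is disjoint from $G$, and it is not affected by a cut $L_\eta$ with small $\eta$. In the former case we apply Lemma~\ref{lem:targets} to $Q\cap P_{t-1}$ and $U'=U\cup|\V_{t-1}|$. Let $Y$ be the union of the finite sets so obtained, and take a profile over $(G,|\V_{t-1}|)$ of weight less than $\delta$ as in $(\mathrm P_q)$. For small $\eta$, Lemmas~\ref{lem:transfer} and~\ref{lem:targets} show that $(P_{t-1}\cap L_\eta,\V_\eta)$ is a $\delta$-trimming that preserves $(b)$. Since $u>0$ on $G$, we also have $(a)$.

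Finally, $P_r\cap\Sigma=\emptyset$, so $(b)$ gives the assertion.
\end{proof}

The second step produces a small cap at a prescribed boundary point. Observe that the face involved may have dimension one more than the hypothesis covers.

\begin{lemma}\label{lem:insert}
Assume $(\mathrm P_{q-1})$. Let $U$ span a polytope $P$, let $R$ be a proper face of $P$ of dimension at most $q$, and let $p\in\ri R$. For every $\eps>0$, there is an $\eps$-trimming $(P',\V)$ of $P$ along $R$ such that $U\cup|\V|$ spans $P'$ and $p\in P'\cap|\V|$.
\end{lemma}
\begin{proof}
If $R=\{p\}$, it suffices to add a small cap at $p$. So let $\dim R\ge1$. For each facet $G$ of $R$, consider the affine function on $\aff R$ that equals $0$ at $p$ and $1$ on $G$, and let $g$ be the maximum of these functions. The pyramids $Q_G=[\{p\},G]$ cover $R$, and $g$ is affine on each of them. Choose $0<b<1$ with $h(b\diam R)<\eps/2$. Let $B=\{z\mid g(\pi z)<b\}$, where $\pi$ is the projection onto $\aff R$. Then $B$ is open and convex, and $B\cap\aff R=p+b(\ri R-p)$.

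The set $B$ spans $Q_G$ modulo $\bd R$, with $A=\{p\}$, and $Q_G\cap\bd R=G$. We apply Lemma~\ref{lem:remove} with $\Sigma=\bd R$ to the pyramids $Q_G$, each with the open set $B$, and to $P$ itself, with the open set $U$. We obtain an $(\eps/2)$-trimming $(P_1,\V_1)$ such that $U_1=U\cup|\V_1|$ spans $P_1$ and $B\cup|\V_1|$ spans every $Q_G\cap P_1$. As $B\cap R$ has positive distance from $\bd R$, we may assume that it is contained in $R_1=R\cap P_1$.

We claim that $u=g$ and the constant function $v_1=b$ form a profile over $(R_1,U_1)$. Let $x\in R_1$ and $s\ge g(x)$. If $s<b$, then $(x,s)$ is spanned trivially, so suppose that $s\ge b$.

If $x\notin B$, choose $G$ with $x\in Q_G$ and write $x=\lambda a+(1-\lambda)a'$, where $a,a'\in Q_G\cap P_1$ lie in $B\cup|\V_1|$. Since $B$ is convex, we may assume that $\lambda>0$ and $a\in|\V_1|$. Then
$$
(x,s)=\lambda\Big(a,\ g(a)+\frac{s-g(x)}{\lambda}\Big)+(1-\lambda)\,(a',g(a')),
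$$
where $a\in U_1$, and either $a'\in U_1$ or $g(a')<b$.

If $x\in B$, take any $a\in R_1\cap U_1$. Such a point exists because $U_1$ spans the face $R_1$. For small $\tau>0$, the point $x'=x+\tau(x-a)$ is in $B\cap R_1$, and
$$
(x,s)=\frac1{1+\tau}\,(x',g(x'))+\frac{\tau}{1+\tau}\Big(a,\ \frac{(1+\tau)s-g(x')}{\tau}\Big).
$$
Since $s>g(x)$, the last coordinate tends to $+\infty$ as $\tau\to0$, so it exceeds $g(a)$ for small $\tau$. This proves the claim.

The weight of this profile is $h(b\diam R)<\eps/2$. We apply Lemma~\ref{lem:transfer} to the face $R_1$ of $P_1$, with $X=Q=P_1$, and compose the two trimmings. Since $\phi(p)=0=g(p)<b$, we have $p\in L_\eta\cap|\V_\eta|$.
\end{proof}

\begin{proposition}\label{prop:profiles}
The statement $(\mathrm P_q)$ holds for every $q$.
\end{proposition}
\begin{proof}
Assume $(\mathrm P_{q-1})$ and let $G,U,Y,\eps$ be as in $(\mathrm P_q)$. We work in $\aff G\times\R$ and treat the points of $Y$ one at a time. At each stage we have a polytope
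$$
P=\{(w,s)\mid w\in G,\ u(w)\le s\le3\},\qquad 1\le u<2\text{ on }G,
$$
where $u$ is a maximum of finitely many affine functions, and a family $\V$ whose caps lie in $\{s<2\}$, such that $(U\times\R)\cup|\V|$ spans $P$. For each $y\in Y$ already treated, we also have a point $(y,s_y)\in P\cap|\V|$ with $s_y>u(y)$. Initially $u=1$ and $\V=\emptyset$.

To treat $y$, let $p=(y,u(y))$ and $R=\F(p,P)$. The face $R$ lies in the graph of $u$. It is therefore proper and has dimension at most $q$. It also has positive distance from $G\times[2,3]$ and from the points chosen earlier. Apply Lemma~\ref{lem:insert} with a parameter smaller than these distances and than $\eps/|Y|$. The new polytope agrees with $P$ near $G\times[2,3]$ and near the earlier points, and the new caps avoid $G\times[2,3]$. Hence all the conditions are preserved. As $p$ lies in a new cap, we can take $s_y$ slightly larger than $u(y)$.

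At the end, discard the half-spaces that do not meet $P$. Each remaining one contains a point $(w,s)\in P$ but not the point $(w,3)$, so it has the form $\{s<v_j(w)\}$. The set $D_j$ is the projection to $G$ of the corresponding cap. Thus the $D_j$ are nonempty, they cover $Y$, and $\sum_jh(\diam D_j)<\eps$. The points of $\widehat G$ with $s\le3$ are spanned by construction. Those with $s>3$ are spanned by $U\times\R$, using horizontal segments.
\end{proof}

\subsection{Passing to the limit}
\begin{proof}[Proof of Theorem~\ref{theo:main}]
Replacing $h(t)$ by $\max\{h(t),t\}$, we assume that $h(t)\ge t$. Let $M$ be the set of points of $P$ at distance at least $\eps$ from $\bd P$. Decreasing $\eps$, we assume that $M$ has nonempty interior and $\diam M>\eps$. By Proposition~\ref{prop:profiles}, Lemma~\ref{lem:remove} is available in all dimensions.

We construct polytopes $P_0\supseteq P_1\supseteq\cdots$ and finite families $\V_k$ such that $|\V_k|$ spans $P_k$. Whenever a trimming produces a half-space $H$, we discard it if its cap is empty. Otherwise we attach to it a parallel open half-space $H^+\supseteq\overline H$. The closed cap cut out by $\overline{H^+}$ can be made to lie in any neighborhood of the closure of the cap cut out by $H$. We write
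$$
Z_k=\bigcup_{H\in\V_k}\big(P_k\cap\overline{H^+}\big).
$$

A small cap at one vertex spans $P$ modulo $\bd P$. Lemma~\ref{lem:remove} with $\Sigma=\bd P$ therefore gives $(P_0,\V_0)$ such that
\begin{equation}\label{eq:start}
M\subseteq P_0\setminus Z_0,\qquad\sum_{H\in\V_0}h\big(\diam(P_0\cap\overline{H^+})\big)<\eps .
\end{equation}

At step $k\ge1$ we remove an oldest member $H$ of $\V_{k-1}$ and replace it by finitely many new half-spaces $J$, in such a way that
\begin{equation}\label{eq:step}
P_{k-1}\setminus P_k\subseteq H^+,\qquad P_k\cap\overline{J^+}\subseteq H^+,\qquad\sum_Jh\big(\diam(P_k\cap\overline{J^+})\big)<2^{-k}.
\end{equation}
These conditions imply $Z_k\subseteq Z_{k-1}$ and $P_k\supseteq P_0\setminus Z_0$. If $H$ does not meet $P_{k-1}$, we simply drop it. Otherwise let $Q=P_{k-1}\setminus H$, which contains $M$, and let $T=P_{k-1}\cap\bd H$, which is a proper face of $Q$. Let $U$ be the union of the other members of $\V_{k-1}$. We have $P_{k-1}=[A,A]$ for a compact set $A\subseteq P_{k-1}\cap(U\cup H)$. A segment that meets $Q$ has at most one endpoint in $H$, and if it has one, it meets $\bd H$. Consequently
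$$
Q=[A\setminus H,\ (A\setminus H)\cup T],
$$
so $U$ spans $Q$ modulo $T$. Since $T\subseteq H^+$, Lemma~\ref{lem:remove} with $\Sigma=T$ and a small parameter gives $P_k\subseteq Q$ and half-spaces $J$ that satisfy \eqref{eq:step} and, together with $U$, span $P_k$.

Let $C=\bigcap_kP_k$ and $Z=\bigcap_kZ_k$. These sets are compact and $C\supseteq P_0\setminus Z_0\supseteq M$. Every half-space is eventually removed. Hence, by \eqref{eq:step},
\begin{equation}\label{eq:null}
\sum_{H\in\V_k}h\big(\diam(P_k\cap\overline{H^+})\big)\to0 ,
\end{equation}
and so $\Hm^h(Z)=0$.

Next we show that $Z=\ext C$. Let $z\in Z$. For each $k$, all members of $\V_k$ have been removed by some later step, so \eqref{eq:step} shows that $z\in H^+$ for some $H\in\V_k$. If $z$ is the midpoint of a segment in $C$, then one endpoint also lies in $P_k\cap H^+$. By \eqref{eq:null} the segment has length zero, and thus $z$ is extreme. On the other hand, $P_k=[Z_k,Z_k]$ for every $k$, which gives $C=[Z,Z]$ by compactness. Therefore $\ext C=Z$ and $\kappa(C)=2$.

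The set $Z$ is totally disconnected, since $\Hm^1(Z)=0$. Suppose that $z$ is an isolated point of $Z$. The convex hull of $Z\setminus\{z\}$ is compact and does not contain $z$, so all points of $C$ near $z$ lie on segments from $z$ to $Z\setminus\{z\}$. The radial projection of $Z\setminus\{z\}$ from $z$ then contains an open subset of the unit sphere. As this projection is Lipschitz and $n\ge2$, this contradicts $\Hm^1(Z)=0$. Hence $Z$ is a Cantor set.

Finally, the union of the edges of $P_0$ is connected and has diameter greater than $\eps$. By \eqref{eq:start}, some edge $F_1$ has a point $x\notin Z_0$. Choose faces $F_1\subsetneq\dots\subsetneq F_n=P_0$ with $\dim F_i=i$. Near $x$ the sets $C$ and $P_0$ coincide, so $F_i\cap C$ is a face of $C$ of dimension $i$. Adding an endpoint of $F_1\cap C$, we obtain a chain of length $n+1$, and no chain can be longer.
\end{proof}

Since polytopes are dense among the convex bodies in the Hausdorff metric, so are the bodies of Theorem~\ref{theo:main}. For cones we obtain the following.

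\begin{corollary}\label{cor:cones}
Let $h$ be a gauge, $d\ge3$ and $2\le k\le d$. There is a pointed closed convex cone $\K$ of dimension $d$ such that $\E(\K)$ is compact and
$$
\Hm^h(\E(\K))=0,\qquad\kappa(\K)=k,\qquad\ell_\K-1=d .
$$
For $k=2$, we may take $\E(\K)$ to be a Cantor set.
\end{corollary}
\begin{proof}
For $k=2$, apply Theorem~\ref{theo:main} with $n=d-1$ and use \eqref{eq:base}. For $2<k<d$, take the product of such a cone of dimension $d-k+2$ with $\R^{k-2}_+$. The faces of a product are the products of faces, so both $\kappa$ and $\ell-1$ are additive, and only $k-2$ extreme rays are added. For $k=d$, take $\R^d_+$.
\end{proof}

The cone necessarily depends on $h$. Indeed, $\E(\K)$ is a $G_\delta$ set, so if it is uncountable, it contains a Cantor set. That set carries a probability measure $\mu$ without atoms, and $\sup\{\mu(A)\mid A\text{ closed},\ \diam A\le t\}$ tends to zero with $t$. Any gauge that dominates this function gives $\E(\K)$ positive measure. Thus the hypothesis of \cite[Theorem~7]{IL} says exactly that $\Hm^h(\E(\K))=0$ for all $h$.

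\section{Lower bounds}\label{sec:lower}
\subsection{Packing dimension}
The measure argument of \cite{IL} does extend beyond countable sets if we use the packing dimension. We need Tricot's inequality
$$
\dim_H(A\times B)\le\dim_HA+\dim_PB,
$$
which holds for nonempty Borel subsets of Euclidean spaces, see \cite{Tri} and \cite[Chapter~8]{Mat}.

\begin{proposition}\label{prop:packing}
Let $\K$ be a pointed closed convex cone of dimension $d\ge2$, and let $k=\kappa(\K)$. Then
\begin{equation}\label{eq:packing}
d\le k+\dim_H\E(\K)+(k-1)\dim_P\E(\K)\le k\,(1+\dim_P\E(\K)).
\end{equation}
In particular, $\kappa(\K)=\ell_\K-1=d$ whenever $\dim_P\E(\K)<1/(d-1)$.
\end{proposition}
\begin{proof}
The locally Lipschitz map $(t,x_1,\dots,x_k)\mapsto\sum_it_ix_i$ sends $\R^k_+\times\E(\K)^k$ onto $\K$. Repeated use of Tricot's inequality gives the first inequality, and $\dim_H\le\dim_P$ gives the second. If $k\le d-1$, then \eqref{eq:packing} yields $\dim_P\E(\K)\ge1/(d-1)$. The last assertion now follows from \eqref{eq:IL}.
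\end{proof}

We always have $\dim_P\E(\K)\le d-2$, because $\E(\K)$ is a Lipschitz image of a subset of the boundary of a convex body in $\R^{d-1}$. Hence the cones of Corollary~\ref{cor:cones} with $k=2$ and $\dim_H\E(\K)=0$ have $\dim_P\E(\K)=d-2$, and they attain equality in the first inequality of \eqref{eq:packing}.

\subsection{Cones inscribed in the second order cone}
Let $\mathcal Q^{n+1}=\{(t,x)\in\R\times\R^n\mid t\ge\|x\|\}$. The proof of Theorem~\ref{theo:main} relies on making each cut much flatter than the earlier ones. We now show that no such example exists if the extreme rays are required to lie on $\bd\mathcal Q^{n+1}$. We start with the plane.

\begin{lemma}\label{lem:circle}
Let $F\subseteq\R^2$ be a convex body whose extreme points lie on a circle. If $\kappa(F)=2$, then $\Hm^{1/3}(\ext F)>0$.
\end{lemma}
\begin{proof}
The set $E=\ext F$ is the intersection of $F$ with the circle, so it is compact. Suppose first that $E$ is covered by three disjoint closed arcs $I_1,I_2,I_3$, possibly single points. Let the endpoints of $I_i$ be $p_{2i-1},p_{2i}\in E$, with $p_1,\dots,p_6$ in cyclic order, and write $d_{ij}=\|p_i-p_j\|$. We claim that
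\begin{equation}\label{eq:ceva}
d_{23}\,d_{45}\,d_{61}\le d_{12}\,d_{34}\,d_{56}.
\end{equation}
Let $f_1,f_2,f_3$ be the signed distances to the lines $p_3p_6$, $p_5p_2$, $p_1p_4$, multiplied by the diameter of the circle. We choose the signs so that $f_i$ is positive on $I_i$ and nonpositive on the other two arcs. The endpoints of a chord lie in at most two of the arcs. Since $F=[E,E]$, it follows that $\min_if_i\le0$ on $F$.

On the circle we have $|f_1(p)|=\|p-p_3\|\,\|p-p_6\|$, and similarly for $f_2$ and $f_3$. For a convex combination $x=t_1p_1+t_3p_3+t_5p_5$, this gives
$$
f_1(x)=t_1d_{13}d_{61}-t_5d_{35}d_{56},\quad
f_2(x)=t_3d_{35}d_{23}-t_1d_{15}d_{12},\quad
f_3(x)=t_5d_{15}d_{45}-t_3d_{13}d_{34}.
$$
If \eqref{eq:ceva} failed, we could choose the $t_i$ so that all three values are positive. This proves the claim.

Now suppose that $\Hm^{1/3}(E)=0$ and let $\eps>0$. By compactness, after merging arcs that intersect and shrinking the results, we can cover $E$ by finitely many disjoint closed arcs $I$ with endpoints in $E$, and choose numbers $w(I)>0$, so that
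\begin{equation}\label{eq:weights}
\diam(E\cap I)\le w(I)^3,\qquad\sum_Iw(I)<\eps .
\end{equation}
Suppose that there are at least three arcs. We measure each gap between consecutive arcs by the length of its chord. Let a smallest gap have length $g$ and lie between arcs $I,J$ with $w(I)=\alpha$ and $w(J)=\beta$. Let $g',g''\ge g$ be the lengths of the gaps on the other sides of $I$ and $J$. Apply \eqref{eq:ceva} to $I$, $J$ and the arc that joins up all the others. By the triangle inequality,
$$
gg'g''\le\alpha^3\beta^3(g+g'+g''+\alpha^3+\beta^3).
$$
Multiplying by $g^2/(g'g'')$, we obtain $g^3\le\alpha^3\beta^3(3g+\alpha^3+\beta^3)$. The ratio of the right side to the left side is strictly decreasing in $g$ and equals one at $g=\alpha\beta(\alpha+\beta)$. Hence $g\le\alpha\beta(\alpha+\beta)$ and
$$
\diam(E\cap(I\cup J))\le\alpha^3+g+\beta^3\le(\alpha+\beta)^3 .
$$
We can therefore merge $I$ and $J$ into one arc of weight $\alpha+\beta$ and preserve \eqref{eq:weights}. Repeating this, we cover $E$ by at most two sets of diameter at most $\eps^3$. Since $E$ has at least three points, this is impossible for small $\eps$.
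\end{proof}

A convex body of higher dimension need not have a two-dimensional face. The next lemma deals with that case.

\begin{lemma}\label{lem:ruled}
Let $F\subseteq\R^n$, $n\ge3$, be a convex body whose proper faces all have dimension at most one. Then $\Hm^1(\ext F)>0$.
\end{lemma}
\begin{proof}
Under a projection, proper faces of the image are images of proper faces, and extreme points of the image are images of extreme points. So we may assume that $n=3$. Let $D$ and $E$ be the projections of $F$ and $\ext F$ onto the $(x,y)$-plane, and suppose that $\Hm^1(E)=0$. The lowest point of $F$ above a point of $(\ri D)\setminus E$ is in the relative interior of an edge, and that edge consists of lowest points. Hence $(\ri D)\setminus E$ is covered by pairwise disjoint open segments whose endpoints are in $E$.

Almost every line parallel to the $y$-axis misses $E$. We may thus assume that the $y$-axis meets $\ri D$ and misses $E$. Each point $(0,y)\in\ri D$ then lies on one of our segments, which has a finite slope $m(y)$. For some $\delta>0$, the set $Y$ of those $y$ whose segment extends over $-\delta\le x\le\delta$ has positive outer measure. The segments are disjoint, so $|m(y)-m(y')|\le|y-y'|/\delta$ on $Y$. In particular, $|m|\le M$ on $Y$ for some $M$.

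Extend $m|_Y$ to a Lipschitz function on $\R$, which is differentiable almost everywhere. Changing the sign of $x$ if necessary, we may assume that its derivative is nonnegative on a subset of $Y$ of positive outer measure. Let $\rho=\diam D$. Splitting that subset into countably many pieces, we find $Y'\subseteq Y$ of positive outer measure such that
$$
\frac{m(y)-m(y')}{y-y'}\ge-\frac1{2\rho}\qquad\text{for all distinct }y,y'\in Y'.
$$
Let $e(y)=(x,\,y+m(y)x)\in E$ be the right endpoint of the segment through $(0,y)$, so that $0\le x\le\rho$. For $y,y'\in Y'$ we have
$$
\tfrac12|y-y'|\le|y+m(y)x-y'-m(y')x|\le(1+M)\,\|e(y)-e(y')\| .
$$
Thus $Y'$ is a Lipschitz image of a subset of $E$, which is a contradiction.
\end{proof}

\begin{theorem}\label{theo:soc}
Let $\K$ be a pointed closed convex cone with $\dim\K\ge3$ whose extreme rays lie on $\bd\mathcal Q^{n+1}$. If $\kappa(\K)=2$, then $\Hm^{1/3}(\E(\K))>0$.
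\end{theorem}
\begin{proof}
The cone $\K$ is generated by $\{1\}\times C$, where $C$ is compact and convex, $\dim C\ge2$, and $\ext C$ lies on the unit sphere. Let $F$ be minimal among the faces of $C$ of dimension at least two. Then $\ext F\subseteq\ext C$ and $\kappa(F)=2$. If $\dim F=2$, then $\ext F$ lies on a circle and Lemma~\ref{lem:circle} applies. Otherwise, Lemma~\ref{lem:ruled} gives $\Hm^1(\ext F)>0$, which is stronger than what we need.
\end{proof}

\section{Comments on two remaining questions}\label{sec:conc}
We have shown that the equality $\kappa(\K)=\dim\K$ does not survive when countability is replaced by a Hausdorff measure condition. The other equality, $\ell_\K-1=\dim\K$, still holds in the cones of Corollary~\ref{cor:cones}. For $\dim\K\le4$ it follows from $\Hm^1(\E(\K))=0$ alone. Indeed, under this condition a three-dimensional base has a two-dimensional face, by Lemma~\ref{lem:ruled}, and a planar face has an edge, since otherwise its whole boundary would be extreme. We do not know whether the same implication holds in higher dimensions.

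We also do not know whether the thresholds $1/(d-1)$ in Proposition~\ref{prop:packing} and $1/3$ in Theorem~\ref{theo:soc} are optimal. Table~\ref{table:summary} collects what each hypothesis implies.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
hypothesis on $\E(\K)$ & $\kappa(\K)$ & reference\\ \hline
countable & $d$ & \cite{IL}\\
packing dimension at most $s$ & at least $d/(1+s)$ & Proposition~\ref{prop:packing}\\
$\Hm^{1/3}$-null and contained in $\bd\mathcal Q^{n+1}$ & at least $3$ & Theorem~\ref{theo:soc}\\
compact and $\Hm^h$-null for a given gauge $h$ & each of $2,\dots,d$ occurs & Corollary~\ref{cor:cones}
\end{tabular}
\caption{The Carath\'eodory number of a cone of dimension $d\ge3$ with few extreme rays}\label{table:summary}
\end{table}

\end{document}
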